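# How Much of the Discretization Bias Can Be Removed? Grouped Fixed-Effects on Randomly Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study models where each of $n$ observations links a few out of many heterogeneous units, and outside information sorts the units into groups that are homogeneous up to an error $\delta$. We assume that observations are i.i.d., no combination of units is sampled disproportionately often, groups are not too small, and the objective is analytic and, in the population, strongly concave with an interior maximum. The observed network need not be connected. Grouped fixed-effects can have a bias of order $\delta^2$. With $S$ observations per unit, we construct for each $k$ an estimator of common parameters and average effects with bias $O(\rho^{k+1})$, where $\rho<1$ and $\rho=O(\delta)$, and variance $O(n^{-1}\max(1,Ck/S)^{k-1})$. A lower bound for the variance of firm effects shows that this trade-off is minimax optimal, up to constants multiplying $\delta$, $S$ and the rate. Root-$n$ estimation is possible when $S\ln(2/\delta)$ exceeds a large multiple of $\ln n$. For $\delta\geq n^{-1/5}$, it is impossible in general when this product is $o(\ln n)$. We also prove, in this setting, the network extension conjectured by Bonhomme, Lamadon and Manresa (2017).

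**JEL codes:** C13, C23, C38.

**Keywords:** Grouped fixed-effects, networks, limited mobility, bias reduction, minimax rates.

## 1 Introduction

Network data often contain very few observations per unit. In matched employer-employee data, firm effects are learned from job movers, and many firms have one mover or none. A common response is to classify firms using other information, such as the wages of job stayers, and to estimate one effect per class (Bonhomme, Lamadon and Manresa, 2019).

Bonhomme, Lamadon and Manresa (2017, hereafter BLM) analyze this strategy when heterogeneity is continuous. Their Theorem 2 considers $n$ observations and $K$ groups, formed from $T$ outside measurements on each unit. It gives a bias of order $1/T+K^{-2/d}+K/n$, where $d$ is the dimension of heterogeneity. The theorem requires each observation to involve a single unit, and their footnote 41 conjectures that it extends to networks. Even granting the conjecture, the bound is negligible relative to $n^{-1/2}$ only if $d=1$ and $T$ is much larger than $\sqrt n$. It also ignores the fact that a unit may be observed more than once.

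In this paper we ask how accurately one can estimate a network model given an imperfect classification. We consider randomly sampled networks whose link probabilities are at most proportional to the weights of the linked units. The objective function is analytic. Its expectation is strongly concave with an interior maximum. Units in the same group differ by at most $\delta$, groups are not too small, and $S$ measures the number of observations per unit.

Our main result is that the answer is governed by:

$$R_n(\delta,S)=\min_{k\geq1}\left\{\delta^{k+1}+\frac1{\sqrt n}\max\left(1,\frac kS\right)^{\frac{k-1}2}\right\}.\tag{1}$$

The choice $k=1$ gives the usual rate of grouped fixed-effects. Each further order multiplies the bias by $\delta$, at a cost in variance that depends on mobility. We construct an estimator that attains (1) in every model of the class. We show that no estimator does better for the variance of firm effects in the model of Abowd, Kramarz and Margolis (1999). Both statements hold up to constants multiplying $\delta$, $S$ and the rate.

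The result has three implications.

First, measurements and mobility are complements. Suppose that types are finite-dimensional and not isolated, that measurements are injective with sub-Gaussian errors, and that there are at most $n^2$ units. For $(\ln n)^2\leq T\leq n^{1/4}$, root-$n$ estimation is possible if $S\ln T\geq C\ln n$, and impossible in general if $S\ln T=o(\ln n)$. In particular, a bounded number of movers per firm permits root-$n$ inference as soon as $T$ grows like some power of $n$, whatever the dimension $d$.

Second, crude groups are valuable. With $S$ fixed and $\delta=(\ln n)^{-b}$, grouped fixed-effects may converge only at a logarithmic rate, while the optimal rate is $n^{-b/(2b+1)+o(1)}$.

Third, consistency does not require informative groups. With no outside information at all, it is attainable if $S\geq n^{-o(1)}$, and in general only then. This includes samples in which almost every unit is unobserved.

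**Related literature and outline.** Bester and Hansen (2016) study the approximation bias from known groups in panels. Beyhum and Mugnier (2025) obtain valid inference after discretization in linear panels. For linear models on networks, Jochmans and Weidner (2019) relate precision to connectivity, and Kline, Saggio and Sølvsten (2020) estimate variance components without bias on the leave-one-out connected set. Fernández-Val and Weidner (2016) correct the leading bias in dense nonlinear two-way models. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias in one-way panels.

The closest econometric work is Bonhomme, Jochmans and Weidner (2026), who build on Mackey, Syrgkanis and Zadik (2018) to orthogonalize likelihood models to any fixed order. The principle that a polynomially accurate first step can suffice for root-$n$ inference comes from these papers. The construction of Bonhomme *et al.* (2026) uses blocks of observations with a bounded number of effects and a nonsingular information matrix. We need no such blocks, let the order grow with $n$, and prove a matching lower bound. In exchange we assume random sampling of the network.

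Our tools have several sources. Unbiased estimation of the terms of a von Mises expansion is the idea behind the higher-order influence functions of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Polynomial approximation and moment matching are used for minimax problems by Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). With these tools, Kong and Valiant (2018) find a related trade-off for the explained variance in linear regressions with dense designs. Their conditions exclude network designs. The change of variable in (5) is borrowed from Barvinok (2016).

Section 2 presents the setup. Section 3 contains the upper and lower bounds. Section 4 covers inference and the choice of groups, and Section 5 concludes. Proofs are in the appendix.

## 2 Grouped fixed-effects on a network

There are $N$ units, with known weights $w_j>0$ that sum to one. An observation is $Z=(J,Y)$, where $J=(j_1,...,j_q)$ lists $q$ units and $Y$ collects outcomes and covariates. We write $w_J=w_{j_1}\cdots w_{j_q}$ and:

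$$S=n\min_jw_j.$$

With equal weights, $S=n/N$.

The parameter is $a=(\theta,\alpha_1,...,\alpha_N)$, where $\theta$ and the $\alpha_j$ have fixed dimensions. We scale it to lie in the box $\mathcal A$ with coordinates in $[-1,1]$. An observation involves only $a_J=(\theta,\alpha_{j_1},...,\alpha_{j_q})$, a vector of dimension $p$. Given known real functions $\ell$ and $m$, let:

$$Q(a)=\mathbb E[\ell(Y,a_J)],\qquad a_0=\underset{a\in\mathcal A}{\operatorname{argmax}}\ Q(a),\qquad M_0=\mathbb E[m(Y,a_{0J})].$$

The target $M_0$ may be an average effect or a component of $\theta_0$.

Let $W$ be the diagonal matrix with entries $1$ for $\theta$ and $w_j$ for $\alpha_j$. Let $U_t$ be the set of vectors in $\mathbb C^p$ whose coordinates are at distance less than $t$ from $[-1,1]$.

**Assumption 1.** *(sampling and regularity)*

*(i) $Z_1,...,Z_n$ are i.i.d. with distribution $P$.*

*(ii) For some $\epsilon>0$, $\ell(y,\cdot)$ and $m(y,\cdot)$ extend holomorphically to $U_{3\epsilon}$, where they are bounded in modulus by $\Gamma(y)\geq1$.*

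*(iii) For every integer $s\geq1$ there is a $C_s$ such that $\mathbb E[\Gamma(Y_i)^s\mathbf 1\{J_i=J\}]\leq C_sw_J$ for all $J$.*

**Assumption 2.** *(population connectivity) For some $c_0>0$, $-\nabla^2Q(a)\succeq c_0W$ on $\mathcal A$, and the coordinates of $a_0$ lie in $[-1+c_0,1-c_0]$.*

Assumption 2 restricts link probabilities, and places no condition on the links that are realized. Throughout, $c$ and $C$ are positive constants that depend only on the fixed dimensions and on the constants in the assumptions. All else may vary with $n$, which we take to be large.

**Example 1: firm effects.** A worker moves from firm $j_1$ to firm $j_2$. Her wage changes by $Y=\alpha_{j_20}-\alpha_{j_10}+\varepsilon$, with $\mathbb E[\varepsilon\,|\,J]=0$ and $\sum_jw_j\alpha_{j0}=0$. The researcher appends two firms $j_3,j_4$, drawn independently with probabilities $w$, and sets:

$$\ell=-\tfrac12(Y-\alpha_{j_2}+\alpha_{j_1})^2-\tfrac12\alpha_{j_3}\alpha_{j_4},\qquad m=\tfrac12(\alpha_{j_3}-\alpha_{j_4})^2.$$

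The second term in $\ell$ has mean $-\frac12(\sum_jw_j\alpha_j)^2$ and imposes the normalization. The target is the weighted variance of the effects of all firms, including firms with no mover. Strong concavity holds if $\mathbb E(u_{j_2}-u_{j_1})^2\geq c\operatorname{Var}_w(u)$ for all $u$; that is, if population flows have a spectral gap.

**Example 2: probit for teams.** Let $\Pr(y=1\,|\,x,J)=\Phi(x'\theta_0+\alpha_{j_10}+\alpha_{j_20})$ with bounded $x$, and let $\ell$ be the log-likelihood. Assumption 1 (ii) holds. Strong concavity holds if $\mathbb E(x'u_\theta+u_{j_1}+u_{j_2})^2\geq c\,u'Wu$ for all $u$. Possible targets are $\theta_0$ and average partial effects.

Given a partition of the units, the *grouped fixed-effects* estimator $\widehat a$ maximizes $\sum_i\ell(Y_i,a_{J_i})$ over the $a\in\mathcal A$ whose $\alpha_j$ are constant within groups. We set $\widehat M^{GFE}=\frac1n\sum_im(Y_i,\widehat a_{J_i})$.

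To say when two units are alike, define:

$$\overline\ell_J(u)=w_J^{-1}\,\mathbb E\left[\ell(Y_i,u)\mathbf 1\{J_i=J\}\right],$$

and define $\overline m_J$ in the same way. Let:

$$\operatorname{dist}(J,J')=\sup_{u\in U_{3\epsilon}}\max\left(|\overline\ell_J(u)-\overline\ell_{J'}(u)|,\ |\overline m_J(u)-\overline m_{J'}(u)|\right).$$

This distance compares link probabilities as well as outcomes. It plays the role of BLM's requirement that the classification also capture heterogeneity in covariates.

Lastly, let $b_0=[-\nabla^2Q(a_0)]^{-1}\nabla_a\mathbb E[m(Y,a_J)]|_{a_0}$, and:

$$\psi(Z)=m(Y,a_{0J})-M_0+b_0'\nabla_a\ell(Y,a_J)|_{a_0}.$$

This is the influence function of the fixed-effects estimator when $N$ is fixed.

## 3 Asymptotic properties

### 3.1 Two-step grouped fixed-effects

We start with the conjecture of BLM.

**Assumption 3.** *(types and measurements) There are types $\xi_j\in\mathbb R^d$ such that $\operatorname{dist}(J,J')\leq C\sum_{l=1}^q\|\xi_{j_l}-\xi_{j'_l}\|$. The researcher observes $h_j=\varphi(\xi_j)+\varepsilon_j$, independently of the sample. The function $\varphi$ and its inverse are Lipschitz, and $\mathbb E\exp(cT\|\varepsilon_j\|^2)\leq2$.*

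Let $B_\xi(K)$ be the smallest $w$-weighted within-group variance of the types over partitions into $K$ groups.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and let $\max_jw_j$ tend to zero. Form $K$ groups by $w$-weighted kmeans on the $h_j$. Then:*

$$\widehat M^{GFE}=M_0+\frac1n\sum_{i=1}^n\psi(Z_i)+O_p\left(\frac1T+B_\xi(K)+\frac Kn\right).$$

No condition on $S$ is needed. The approximation term cannot be dropped. In Example 1, when origins and destinations are independent draws from $w$, grouped fixed-effects estimates only the between-group part of the variance.

### 3.2 Bias reduction of order $k$

From now on the groups may come from any source. Let $\underline\pi$ be the smallest total weight of a group.

**Assumption 4.** *(groups of precision $\delta$) The partition is nonrandom, or independent of the sample and conditioned upon. For some $\delta\in(0,1]$, $\operatorname{dist}(J,J')\leq2C_1\delta$ whenever $j_l$ and $j_l'$ are in the same group for every $l$. Moreover, $\delta\,\underline\pi^{\,q}\geq n^{-1/3}$.*

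With a single group and $\delta=1$, Assumption 4 follows from Assumption 1. The case without outside information is thus included.

For a signed measure $\nu$, write:

$$\Psi_\nu(a)=W^{-1}\nabla_a\int\ell(y,a_J)\,d\nu,\qquad M_\nu(a)=\int m(y,a_J)\,d\nu.$$

The estimator has three steps.

**Discretization.** Set aside $n_0=\lfloor n/\ln n\rfloor$ auxiliary observations. Let $P^0$ be the distribution obtained by picking one of them at random, and replacing each of its units by an independent draw from the same group, with probabilities proportional to $w$. Put $\Psi^0=\Psi_{P^0}$ and $M^0=M_{P^0}$. Let $a^0$ be the grouped fixed-effects estimate on the auxiliary sample. We show in the appendix that, with probability approaching one, $\Psi^0(a^0)=0$ with a nonsingular Jacobian. In other words, grouped fixed-effects is fixed-effects applied to $P^0$. If this fails we set the estimator to zero.

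**Expansion.** With $z=\zeta$, let $a(\zeta,\nu)$ be the power series in $\zeta$ that starts at $a^0$ and solves:

$$(1-z)\Psi^0(a)+z\Psi_\nu(a)=0.\tag{2}$$

Let:

$$F(\zeta,\nu)=(1-z)M^0(a(\zeta,\nu))+zM_\nu(a(\zeta,\nu)),\tag{3}$$

and let $F_k(\nu)$ be the sum of the coefficients of $\zeta^0,...,\zeta^k$ in (3). These coefficients are computed recursively, inverting only the Jacobian of $\Psi^0$ at $a^0$. Hence $F_k$ is a polynomial of degree at most $k$ in finitely many integrals against $\nu$. It is well defined even when $\nu$ is the empirical distribution of a disconnected network.

**Jackknife.** Split the other observations into $k$ folds of equal size, dropping fewer than $k$. Let $P_A$ be the empirical distribution of the folds in a set $A$. The estimator is:

$$\widehat M_k=\frac1{k!}\sum_{\emptyset\neq A\subseteq\{1,...,k\}}(-1)^{k-|A|}\,|A|^k\,F_k(P_A).\tag{4}$$

For $k=2$, these are the half-sample weights of Dhaene and Jochmans (2015). Given $a^0$ and the Taylor coefficients of $\ell$ and $m$, computing (4) takes a number of operations that is polynomial in $n$ and $N$ when $k=O(\ln n)$.

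We use this construction in the *fine* case $\delta\leq\delta_0$, where $\delta_0$ is a small constant. In the *coarse* case $\delta>\delta_0$ the series may diverge at $\zeta=1$. We then keep (2), (3) and (4), but take:

$$\Psi^0(a)=-\operatorname{artanh}(a),\qquad M^0=0,\qquad a^0=0,\qquad z=-\sigma\ln\left(1-(1-e^{-1/\sigma})\zeta\right),\tag{5}$$

where artanh acts coordinatewise and $\sigma$ is a small constant.

Let $\mathbb E_0$ and $\operatorname{Var}_0$ denote moments conditional on the auxiliary sample.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. There are constants $\delta_0$, $\sigma$, $C$ and $\rho_0<1$ such that the following holds with $\rho=\min(C\delta,\rho_0)$. With probability at least $1-Cn^{-1/3}\ln n$, for all $1\leq k\leq\sqrt n$:*

$$\left|\mathbb E_0\widehat M_k-M_0\right|\leq C\rho^{k+1},\qquad\operatorname{Var}_0\widehat M_k\leq\frac Cn\max\left(1,\frac{Ck}S\right)^{k-1}.$$

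*In particular, $\widehat M_k-M_0=O_p(R_n(\rho,S/C))$ for a suitable $k=O(\ln n)$.*

The variance bound reflects a property of networks. One observation can move the effects of the units it involves by an amount of order $1/S$. However, it moves the weighted average of all effects only by an amount of order $1/n$, even after the perturbation has spread through the population network.

### 3.3 Lower bound

Consider Example 1 with $N$ even, equal weights, standard normal errors, and two known groups of equal size. Let $\mathcal P_n(\delta,S)$ be the set of such distributions that satisfy Assumptions 1, 2 and 4, with $c_0$ a small enough absolute constant and the $C_s$ large enough.

**Theorem 3.** *There is a $c>0$ such that, for all large $n$, all $S=n/N$ and all $\delta\in[n^{-1/4},1]$:*

$$\inf_{\widehat M}\ \sup_{P\in\mathcal P_n(\delta,S)}\Pr\left(|\widehat M-M_0|\geq c\,R_n(c\delta,S/c)\right)\geq\frac14.$$

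The restriction on $\delta$ loses little, since (1) is already of order $n^{-1/2}$ at $\delta=n^{-1/4}$. Theorem 3 shows that Theorem 2 is optimal over the class of models. Some parameters of particular models can be estimated faster.

**Corollary 1.** *In what follows, attainability refers to any model that satisfies Assumptions 1, 2 and 4, and impossibility to uniform performance over $\mathcal P_n(\delta,S)$.*

*(i) Let $\delta$ be fixed. Consistency is attainable if $S\geq n^{-o(1)}$. It is impossible if $S\leq n^{-\eta}$ for some $\eta>0$.*

*(ii) Let $S$ be bounded away from zero and infinity, and let $\delta=(\ln n)^{-b}$ with $b>0$. The rate $n^{-b/(2b+1)+o(1)}$ is attainable, and a larger exponent is impossible.*

*(iii) If $\delta\geq n^{-1/5}$ and $S\ln(2/\delta)=o(\ln n)$, root-$n$ consistency is impossible.*

## 4 Applying the estimator

### 4.1 Inference

The next result is a converse to Corollary 1 (iii).

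**Corollary 2.** *Let Assumptions 1, 2 and 4 hold, with $\operatorname{Var}\psi(Z)$ bounded away from zero. Take $k=\lceil\ln n/\ln(1/\rho)\rceil$. Suppose that either:*

*(a) $\delta\leq n^{-\eta}$ for some $\eta>0$, and $S$ is bounded away from zero; or*

*(b) $S\ln(2/\delta)\geq C_*\ln n$ for a large enough constant $C_*$.*

*Then $\operatorname{Var}_0\widehat M_k=O_p(1/n)$, and:*

$$\frac{\widehat M_k-M_0}{(\operatorname{Var}_0\widehat M_k)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*If in addition $S$ tends to infinity, then $\widehat M_k=M_0+\frac1n\sum_i\psi(Z_i)+o_p(n^{-1/2})$.*

A confidence interval can be built as in Ibragimov and Müller (2010). Split the non-auxiliary observations into a fixed number $G\geq2$ of equal batches, and compute (4) in each batch with the same $P^0$. The $G$ estimates are conditionally i.i.d. Corollary 2 applies to each of them, with $C_*$ depending on $G$. The Student interval with $G-1$ degrees of freedom therefore has asymptotically exact coverage.

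### 4.2 Choice of the groups

We now return to the measurements of Assumption 3. Theorem 2 requires groups of small diameter, so we replace kmeans by a covering rule. Let $T_*=\min(T,n^{1/(qd+1)})$. Select a maximal subset of the $h_j$ whose mutual distances are at least $T_*^{-1/5}$, and assign each unit to the nearest selected point.

**Corollary 3.** *Let Assumptions 1, 2 and 3 hold, with $N\leq n^2$ and $T\geq(\ln n)^2$. Suppose that, for all $t\in[T_*^{-1/4},1]$, every ball of radius $t$ centered at a type has weight at least $ct^d$.*

*(i) Let $\operatorname{Var}\psi(Z)$ be bounded away from zero. With the above groups, the conclusions of Corollary 2 hold if $T\geq n^\eta$ for some $\eta>0$ and $S$ is bounded away from zero. They also hold if $T\leq n$ and $S\ln T\geq C_*\ln n$ for a large enough $C_*$.*

*(ii) Suppose that $T\leq n^{1/4}$ and $S\ln T=o(\ln n)$. Then no estimator is uniformly root-$n$ consistent, even in Example 1 with $N$ even, equal weights, normal errors, scalar types and $h_j\sim\mathcal N(\xi_j,1/T)$.*

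## 5 Conclusion

In the models studied here, a grouped fit is the first term of an expansion. The quality of the groups determines how fast the expansion converges, and mobility determines how many of its terms can be estimated. Formula (1) gives the best combination of the two, up to constants.

Several questions remain. Our tuning parameters depend on $\delta$ and on the constants in the assumptions, and we have studied neither data-driven choices nor finite-sample performance. The results average over the sampling of the network and do not hold conditionally on it. They also exclude non-concave objectives, such as finite mixtures of worker types.

# APPENDIX

## A Proofs

### A.1 Preliminaries

Index the scalar coordinates of $a$ by $v$, and let $w_v=W_{vv}$ and $\underline w=S/n$. Put $\|u\|_r^r=\sum_vw_v|u_v|^r$ for $r=1,2$. We write $\|\cdot\|_\infty$ for the maximum norm and for its operator norm. Note that $\|u\|_1\leq C\|u\|_2\leq C\|u\|_\infty$.

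Let $|u|_J$ be the sum of the moduli of the $p$ entries of $u_J$. Let $\chi_J$ be the vector whose $v$th entry is the number of times coordinate $v$ occurs in $a_J$, divided by $w_v$. Inequalities between vectors are coordinatewise. From the definitions:

$$|u|_J\leq C\|u\|_\infty,\quad\sum_Jw_J|u|_J^r\leq C\|u\|_r^r,\quad\|\chi_J\|_1\leq C,\quad\|\chi_J\|_\infty\leq\frac C{\underline w},\quad1\leq\sum_Jw_J\chi_J\leq q.\tag{A1}$$

Let $f$ be holomorphic and bounded by one on $U_{2\epsilon}$, and let the coordinates of $a$ be within $\epsilon$ of $[-1,1]$. Cauchy's estimates give, for all $s\geq0$:

$$\begin{aligned}\left|D^s\{f(a_J)\}[u_1,...,u_s]\right|&\leq s!\,C^{s+1}\prod_i|u_i|_J,\\ \left|D^s\{W^{-1}\nabla_af(a_J)\}[u_1,...,u_s]\right|&\leq s!\,C^{s+1}\chi_J\prod_i|u_i|_J.\end{aligned}\tag{A2}$$

We have $Q(a)=\sum_Jw_J\overline\ell_J(a_J)$ with $|\overline\ell_J|\leq C_1$, and likewise for $M_P$. Summing (A2) with weights $w_J$ therefore bounds the derivatives of $Q$, $M_P$ and $\Psi_P$. We identify an observation $Z$ with its point mass. Then (A2), multiplied by $\Gamma(Y)$, bounds the derivatives of $M_Z$ and $\Psi_Z$.

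**Lemma A1.** *Let $H$ be an average of the matrices $-D\Psi_P(a)$ over points of $\mathcal A$. Let $\Lambda$ be diagonal with entries at least one, and let $z\in[0,1]$. Then $L=(1-z)\Lambda+zH$ satisfies $\|L^{-1}\|_\infty\leq C$.*

*Proof.* By Assumption 2, $WL\succeq cW$. So $Lu=y$ implies $\|u\|_2\leq C\|y\|_\infty$, which bounds the $\theta$ coordinates of $u$. In the rows of unit $j$, the diagonal block of $L$ is at least $cI$. The block for $\theta$ is $O(1)$. The block for a unit $j'\neq j$ is $O(w_{j'})$, because the tuples that contain both $j$ and $j'$ have total weight $O(w_jw_{j'})$. Hence $\|u_j\|\leq C(\|y\|_\infty+\|u\|_1)\leq C\|y\|_\infty$. ∎

In particular $\|b_0\|_\infty\leq C$, so that $|\psi(Z)|\leq C\Gamma(Y)$.

### A.2 Proof of Theorem 1

Let $\beta^2$ be the weighted within-group variance of the types. As in Lemma 1 of BLM, compare the kmeans partition with the best partition of the types. Since $\varphi$ and its inverse are Lipschitz:

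$$\beta^2\leq CB_\xi(K)+C\sum_jw_j\|\varepsilon_j\|^2=O_p\left(B_\xi(K)+1/T\right).$$

We now condition on the partition, and put $e_n=\beta+\sqrt{K/n}$. Let $P_n$ be the empirical distribution.

**Approximation.** Let $\partial_l$ denote the gradient with respect to the $l$th effect in $a_J$. Define:

$$\Psi_j(\alpha)=\sum_{l=1}^q\ \sum_{J:\,j_l=j}\frac{w_J}{w_j}\,\partial_l\overline\ell_J,$$

where each term is evaluated at $a_{0J}$ with its $l$th effect replaced by $\alpha$. Then $\Psi_j(\alpha_{j0})=0$. The Jacobian of $\Psi_j$ differs from a diagonal block of $D\Psi_P$ only through tuples in which $j$ is repeated. The difference is $O(w_j)$, so $D\Psi_j\preceq-cI$ for large $n$. By Assumption 3 and Cauchy's estimates, $\|\Psi_j(\alpha)-\Psi_{j'}(\alpha)\|\leq C\|\xi_j-\xi_{j'}\|$. It follows that $\|\alpha_{j0}-\alpha_{j'0}\|\leq C\|\xi_j-\xi_{j'}\|$.

The rows of unit $j$ in the equation that defines $b_0$ are:

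$$-D\Psi_j(\alpha_{j0})\,b_{0j}=\sum_l\sum_{J:\,j_l=j}\frac{w_J}{w_j}\Big(\partial_l\overline m_J+\partial_l\partial_\theta\overline\ell_J\,b_{0\theta}+\sum_{l'\neq l}\partial_l\partial_{l'}\overline\ell_J\,b_{0j_{l'}}\Big),$$

with derivatives evaluated at $a_{0J}$. Replacing $j$ by $j'$ changes the matrix on the left and the vector on the right by at most $C\|\xi_j-\xi_{j'}\|$. So $b_{0j}$ is also Lipschitz in $\xi_j$. The group averages $\overline a$ and $\overline b$ of $a_0$ and $b_0$ thus satisfy $\|\overline a-a_0\|_2+\|\overline b-b_0\|_2\leq C\beta$.

**A maximal inequality.** Let $u$ range over a set of group-constant vectors, or of pairs of such vectors, that contains $\overline u$. Suppose that $|f_u(Z)-f_{u'}(Z)|\leq C\Gamma(Y)\|u_J-u'_J\|$. Then:

$$\mathbb E\sup_{\|u-\overline u\|_2\leq t}\left|(P_n-P)(f_u-f_{\overline u})\right|\leq Ct\sqrt{K/n}.\tag{A3}$$

To see this we use the inequality of Maurer (2016). It states that, if $|g_i(u)-g_i(u')|\leq\|\phi_i(u)-\phi_i(u')\|$ for real $g_i$ and vector-valued $\phi_i$, then $\mathbb E\sup_u\sum_i\varsigma_ig_i(u)\leq\sqrt2\,\mathbb E\sup_u\sum_{i,v}\varsigma_{iv}\phi_{iv}(u)$, where the $\varsigma$'s are independent random signs. Symmetrize, and take $\phi_i(u)=C\Gamma(Y_i)(u-\overline u)_{J_i}/n$. This gives a linear form in $u-\overline u$. The coefficient of a group of weight $\pi_g$ has second moment at most $C\pi_g/n$, and that of $\theta$ at most $C/n$. Cauchy-Schwarz then gives (A3).

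**Expansion.** By Assumption 2, $Q(\overline a)-Q(a)\geq c\|a-\overline a\|_2^2-C\beta^2$. Apply (A3) to $\ell$, together with Markov's inequality. For large $r$, the probability that $\|\widehat a-\overline a\|_2$ lies in $(2^re_n,2^{r+1}e_n]$ is at most $C2^{-r}$. Summing over $r$ gives $\|\widehat a-\overline a\|_2=O_p(e_n)$.

Let $\widehat b$ equal $\overline b$, except that it is zero at the coordinates where $\widehat a$ is on the boundary. At those coordinates $|\widehat a_v-\overline a_v|\geq c_0$, so $\|\widehat b-\overline b\|_2=O_p(e_n)$. Let $f_{a,b}=m(Y,a_J)+b'\nabla_a\ell(Y,a_J)$. The first-order conditions give $\widehat M^{GFE}=P_nf_{\widehat a,\widehat b}$. Hence:

$$\widehat M^{GFE}-M_0-P_n\psi=P(f_{\widehat a,\widehat b}-f_{a_0,b_0})+(P_n-P)(f_{\widehat a,\widehat b}-f_{\overline a,\overline b})+(P_n-P)(f_{\overline a,\overline b}-f_{a_0,b_0}).$$

The gradient of $Pf_{a,b}$ vanishes at $(a_0,b_0)$, so the first term is $O_p(e_n^2)$ by (A1) and (A2). The second term is $O_p(e_n^2)$ by (A3). The third is $O_p(\beta/\sqrt n)=O_p(e_n^2)$ by Chebyshev's inequality. ∎

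### A.3 Proof of Theorem 2

**The auxiliary sample.** Call a *cell* the set of tuples with a given list of $q$ groups. Let $\pi_J\geq\underline\pi^{\,q}$ be the weight of the cell of $J$. We have $Q^0(a)\equiv\int\ell\,dP^0=\sum_Jw_J\overline\ell{}^0_J(a_J)$, where:

$$\overline\ell{}^0_J(u)=\frac1{n_0\pi_J}\sum_{i\leq n_0}\mathbf 1\{J_i\text{ is in the cell of }J\}\,\ell(Y_i,u).$$

The mean of $\overline\ell{}^0_J$ is a cell average of the $\overline\ell_{J'}$, so it is within $2C_1\delta$ of $\overline\ell_J$. Its variance is at most $C/(n_0\pi_J)$ at every point of $U_{3\epsilon}$. The supremum of a holomorphic function on $U_{2\epsilon}$ is at most a constant times its $L^2$ norm on $U_{3\epsilon}$. The same arguments apply to $m$. A union bound over the at most $\underline\pi^{-q}$ cells therefore shows that:

$$\max_J\ \sup_{U_{2\epsilon}}\left(|\overline\ell{}^0_J-\overline\ell_J|+|\overline m^0_J-\overline m_J|\right)\leq C\delta,\tag{A4}$$

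except with probability $C/(n_0\delta^2\underline\pi^{2q})\leq Cn^{-1/3}\ln n$. From now on we fix an auxiliary sample that satisfies (A4).

**The solution path.** Write $\mathcal E_z=(1-z)\Psi^0+z\Psi_P$ and $\mathcal M_z=(1-z)M^0+zM_P$.

**Lemma A2.** *The constants in Theorem 2 can be chosen so that $a(\zeta)=a(\zeta,P)$ extends holomorphically to a neighborhood of $|\zeta|\leq1/\rho$, with $a(1)=a_0$. On this disc the coordinates of $a(\zeta)$ stay within $\epsilon$ of $[-1,1]$ and at distance at least $c$ from $\mathbb R\setminus(-1,1)$. Moreover $|F(\zeta,P)|\leq C$, and $L=-D\mathcal E_z(a(\zeta))$ satisfies $\|L^{-1}\|_\infty\leq C$.*

*Proof.* We use the following perturbation argument. Let $\mathcal E$ and $\Delta$ be holomorphic on a complex ball $\|a-a_*\|_\infty<c$. Suppose that $\mathcal E(a_*)=0$, $\|\mathcal E\|_\infty\leq C$, $\|D\mathcal E(a_*)^{-1}\|_\infty\leq C$ and $\|\Delta\|_\infty\leq c_2$. Take first $c_1$ and then $c_2$ small. By Cauchy's estimates, the map:

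$$a\mapsto a-D\mathcal E(a_*)^{-1}(\mathcal E+\Delta)(a)$$

sends the closed ball of radius $c_1$ into itself, and its derivative has norm at most $1/2$. So $\mathcal E+\Delta$ has a unique zero in that ball, and the inverse Jacobian there has norm at most $2C$. The zero is a uniform limit of iterates. It is thus holomorphic in any parameter of $\Delta$, and real when the maps are real. None of the constants depends on $N$.

*Fine case.* Take $\mathcal E=\Psi_P$, $a_*=a_0$ and $\Delta=(1-z)(\Psi^0-\Psi_P)$. By Lemma A1 and (A4), the argument applies for $|z|<c/\delta$, a disc that contains $|z|\leq2$ when $\delta_0$ is small. On this disc $\mathcal M_z=M_P+(1-z)(M^0-M_P)$ is bounded.

It remains to check that the zero at $z=0$ is $a^0$. By (A1), (A2) and (A4), $|D^2(Q^0-Q)[u,u]|\leq C\delta\|u\|_2^2$. So $Q^0$ is strictly concave, and this zero is its unique maximizer. On group-constant vectors, $Q^0$ is the auxiliary sample objective and $\Psi^0$ is group-constant. The Kuhn-Tucker conditions of the grouped problem therefore imply those of the unrestricted problem. Hence $a^0$ maximizes $Q^0$ too.

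*Coarse case.* For $z\in[0,1)$, the strictly concave function $zQ(a)-(1-z)\sum_vw_v\int_0^{a_v}\operatorname{artanh}(t)\,dt$ has a maximizer $a_z$. It is interior, since artanh is infinite at $\pm1$. Thus $\mathcal E_z(a_z)=0$, which implies $\|\operatorname{artanh}(a_z)\|_\infty\leq C/(1-z)$.

Subtracting $\mathcal E_z(a_0)$ gives $L(a_z-a_0)=-(1-z)\operatorname{artanh}(a_0)$, for a matrix $L$ as in Lemma A1. So $\|a_z-a_0\|_\infty\leq C(1-z)$. Use this bound for $z$ near one and the previous bound otherwise. We obtain $\|a_z\|_\infty\leq1-c$ for all $z\in[0,1]$, where the path ends at $a_0$.

For each $z_*\in[0,1]$, apply the perturbation argument to $\mathcal E=\mathcal E_{z_*}$ and $\Delta=(z-z_*)(\Psi_P-\Psi^0)$. For $\sigma$ small, this gives a holomorphic solution on $|z-z_*|<3\sigma$. By strict concavity it equals $a_z$ for $z\in[0,1]$, so the solutions agree on overlapping discs.

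The map $\zeta\mapsto z$ in (5) fixes $0$ and $1$. On $|\zeta|\leq1$ its real part lies in $[-\sigma\ln2,1]$, and its imaginary part is at most $\pi\sigma/2$ in modulus. It therefore maps a slightly larger disc into the $3\sigma$-neighborhood of $[0,1]$. This defines $\rho_0$, which we take to be at least $1/2$. Finally, take the constant $C$ in $\rho$ large enough that $C\delta_0\geq1$ and $1/(C\delta)<c/\delta$. ∎

Since $F(1,P)=M_0$, Cauchy's coefficient bound gives:

$$|F_k(P)-M_0|\leq C\rho^{k+1}.\tag{A5}$$

Let $|L^{-1}|$ be the matrix of the moduli of the entries of $L^{-1}$. It has the same norm $\|\cdot\|_\infty$ as $L^{-1}$. Because $WL$ is symmetric, its operator norm for $\|\cdot\|_1$ is bounded by the same constant.

**Derivatives with respect to the distribution.** Call a nonnegative function $\kappa(J_1,...,J_s)$ *admissible* if the following holds. Whenever $f$ of its arguments are held fixed and the others are averaged independently with weights $w_J$, the result is at most $\underline w^{-\max(f-1,0)}$.

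**Lemma A3.** *For every $s\geq1$ there is an admissible $\kappa_s$ such that, for all $k$:*

$$\left|D^sF_k(P)[Z_1,...,Z_s]\right|\leq s!\,C^s\,\kappa_s(J_1,...,J_s)\prod_i\Gamma(Y_i).$$

*Proof.* Take $\nu=P+\sum_it_iZ_i$. For a nonempty $A\subseteq\{1,...,s\}$, let $a_A$ and $F_A$ be the mixed derivatives of $a(\zeta,\nu)$ and $F(\zeta,\nu)$ in $(t_i)_{i\in A}$ at $t=0$. Write $\mathcal B\vdash A$ when $\mathcal B$ is a partition of $A$. The empty set has one partition, with no block. Differentiating (2) and (3) gives:

$$\begin{aligned}La_A&=\sum_{\mathcal B\vdash A,\,|\mathcal B|\geq2}D^{|\mathcal B|}\mathcal E_z[a_B:B\in\mathcal B]+z\sum_{i\in A}\ \sum_{\mathcal B\vdash A\setminus i}D^{|\mathcal B|}\Psi_{Z_i}[a_B:B\in\mathcal B],\\ F_A&=\sum_{\mathcal B\vdash A}D^{|\mathcal B|}\mathcal M_z[a_B:B\in\mathcal B]+z\sum_{i\in A}\ \sum_{\mathcal B\vdash A\setminus i}D^{|\mathcal B|}M_{Z_i}[a_B:B\in\mathcal B].\end{aligned}\tag{A6}$$

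These identities hold near $\zeta=0$. By Lemma A2, they extend $a_A$ and $F_A$ holomorphically to $|\zeta|\leq1/\rho$.

Fix $\zeta$ with $|\zeta|=1/\rho_0$, so that $|z|\leq C$. The derivatives of $\mathcal E_z$ and $\mathcal M_z$ obey the $w_J$-weighted sums of the bounds (A2). This includes the artanh term, since $\prod_i|u_{iv}|\leq\sum_Jw_J\chi_{Jv}\prod_i|u_i|_J$ by (A1). Let $c_r=r!\,C^{r+1}$, and define nonnegative vectors recursively by:

$$\widetilde a_A=|L^{-1}|\Big(\sum_{\mathcal B\vdash A,\,|\mathcal B|\geq2}c_{|\mathcal B|}\sum_Jw_J\chi_J\prod_{B\in\mathcal B}|\widetilde a_B|_J+\sum_{i\in A}\ \sum_{\mathcal B\vdash A\setminus i}c_{|\mathcal B|}\,\chi_{J_i}\prod_{B\in\mathcal B}|\widetilde a_B|_{J_i}\Big).$$

Define the scalar $\widetilde F_A$ by the same formula without $|L^{-1}|$ and the $\chi$'s, allowing $|\mathcal B|=1$ in the first sum. Both quantities depend only on $(J_i)_{i\in A}$. By induction, $|a_A|\leq\widetilde a_A\prod_{i\in A}\Gamma(Y_i)$, and likewise for $F_A$.

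Now hold some of the $J_i$ fixed. Let $f(A)$ be the number of fixed indices in $A$, and let $\langle\cdot\rangle$ denote the average over the other $J_i$. We claim that:

$$\|\langle\widetilde a_A\rangle\|_\infty\leq x_{|A|}\,\underline w^{-f(A)},\qquad\text{and}\qquad\|\langle\widetilde a_A\rangle\|_1\leq x_{|A|}\,\underline w^{1-f(A)}\ \text{ if }f(A)\geq1,\tag{A7}$$

where, after enlarging the constant in $c_r$:

$$x_s=\sum_{\mathcal B\vdash\{1,...,s\},\,|\mathcal B|\geq2}c_{|\mathcal B|}\prod_Bx_{|B|}+s\sum_{\mathcal B\vdash\{1,...,s-1\}}c_{|\mathcal B|}\prod_Bx_{|B|}.$$

We argue by induction on $|A|$. The $\widetilde a_B$ in a product depend on disjoint sets of tuples, none of which contains $J_i$. Each may therefore be replaced by $\langle\widetilde a_B\rangle$. There are two kinds of terms.

- *The outer tuple ($J$ or $J_i$) is averaged.* For the first bound, use $\sum_Jw_J\chi_J\leq q$ and the maximum norm of every block. For the second, use $\|\chi_J\|_1\leq C$ and pick a block with $f(B)\geq1$. Apply $\sum_Jw_J|u|_J\leq C\|u\|_1$ to this block, and the maximum norm to the others.
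- *The outer tuple $J_i$ is fixed.* The blocks then contain $f(A)-1$ fixed indices. Use their maximum norms, together with $\|\chi_{J_i}\|_\infty\leq C/\underline w$ for the first bound and $\|\chi_{J_i}\|_1\leq C$ for the second.

This proves (A7). The same two cases give $\langle\widetilde F_A\rangle\leq y_{|A|}\,\underline w^{-\max(f(A)-1,0)}$, where $y_s$ is given by the formula for $x_s$ without the restriction $|\mathcal B|\geq2$.

The generating functions $X(t)=\sum_sx_st^s/s!$ and $Y(t)=\sum_sy_st^s/s!$ satisfy:

$$X=C\,\frac{(CX)^2+t}{1-CX},\qquad Y=C\,\frac{CX+t}{1-CX}.$$

By the implicit function theorem they are analytic at zero. Hence $y_s\leq s!\,C^s$ for a larger $C$.

Finally, $D^sF_k(P)[Z_1,...,Z_s]$ is the sum of the first $k+1$ Taylor coefficients of $F_{\{1,...,s\}}$. Its modulus is at most $(1-\rho_0)^{-1}$ times the mean of $|F_{\{1,...,s\}}|$ over the circle $|\zeta|=1/\rho_0$. We take $\kappa_s$ to be the mean of $\widetilde F_{\{1,...,s\}}/y_s$ over this circle. ∎

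**Mean and variance.** Let $n_1\geq n/(2k)$ be the fold size, and let $\Delta_b=P_{\{b\}}-P$. Formula (4) is the polarization identity for the homogeneous polynomial $(t,\nu)\mapsto t^kF_k(\nu/t)$, evaluated at the points $(1,P_{\{b\}})$. It is therefore the unique function of the $k$ folds that is symmetric, affine in each fold, and equal to $F_k$ when the folds coincide. By Taylor's formula the next expression has these properties, so:

$$\widehat M_k=\sum_{A\subseteq\{1,...,k\}}\frac{(k-|A|)!}{k!}\,D^{|A|}F_k(P)[\Delta_b:b\in A].\tag{A8}$$

The $\Delta_b$ are independent and centered. Hence $\mathbb E_0\widehat M_k=F_k(P)$, and the bias bound is (A5).

The terms of (A8) are orthogonal. By Lemma A3 and Assumption 1 (iii):

$$\mathbb E_0\left(D^sF_k(P)[\Delta_1,...,\Delta_s]\right)^2\leq n_1^{-s}\,\mathbb E_0\left(D^sF_k(P)[Z_1,...,Z_s]\right)^2\leq(s!)^2\left(\frac C{n_1}\right)^s\underline w^{1-s}.$$

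Here we have bounded one factor $\kappa_s$ by its maximum and averaged the other. Since $\binom ks\geq(k/s)^s$, the terms with $|A|=s$ contribute at most:

$$\binom ks^{-1}\left(\frac C{n_1}\right)^s\underline w^{1-s}\leq\frac{Cs}n\left(\frac{Cs}S\right)^{s-1}\tag{A9}$$

to the variance. This is at most $\frac Cn\,s\,2^{1-s}\max(1,2Ck/S)^{k-1}$, and summing over $s$ gives the variance bound. Lastly, $\rho^k\leq1/n$ once $k\geq C\ln n$, so larger orders cannot improve the bound by more than a factor of two. ∎

### A.4 Proof of Theorem 3

Call the groups I and II. Movers leave a uniformly drawn firm of group II, and join firm $j$ of group I with probability proportional to $x_j$. Before centering, effects equal $0$ in group II and $\frac12+u_j$ in group I. We require $x_j\in[1,1+\eta]$ and $|u_j|\leq\eta$, where $\eta=c_1\delta$ and $c_1$ is a small absolute constant.

Then $\Pr(J)\leq8w_J$, and $\mathbb E(v_{j_2}-v_{j_1})^2\geq\operatorname{Var}_w(v)$ for every vector $v$. Within cells, $\operatorname{dist}(J,J')\leq C\eta$. So these distributions belong to $\mathcal P_n(\delta,S)$. With bars denoting averages over group I:

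$$M_0=\tfrac1{16}+\tfrac14\overline u+\tfrac12\overline{u^2}-\tfrac14\overline u^2.\tag{A10}$$

We will take $c$ small relative to $c_1$. Let $R=R_n(c\delta,S/c)$ and $v_k=n^{-1/2}\max(1,ck/S)^{(k-1)/2}$. Let $k$ be the smallest positive integer with $(c\delta)^{k+1}\leq v_k$. Then $R\leq2v_k$.

If $k=1$ or $ck\leq S$, then $R\leq2n^{-1/2}$. Compare $x_j\equiv1$, $u_j\equiv\pm1/(4\sqrt n)$. The two samples are at total variation distance at most $1/4$, and the two targets differ by $1/(8\sqrt n)$. This proves the result in this case.

In the remaining case:

$$k\geq2,\qquad S<ck,\qquad(c\delta)^k>v_{k-1}\geq n^{-1/2},\qquad R\leq2\min\left((c\delta)^k,v_k\right).\tag{A11}$$

**Two priors.** Let $s=k-1$, and let $x^{(i)}=1+i\eta/s$ for $i=0,...,s$. Let $\mu$ be the signed measure with mass $(-1)^i\binom si/(2^s\omega x^{(i)})$ at $x^{(i)}$. Here $\omega\in[\frac12,1]$ makes $|\mu|$ a probability measure. The integral formula for finite differences gives, for smooth $f$:

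$$\int xf(x)\,d\mu(x)=\frac{(-1)^s\gamma_*}{s!}\,\mathbb Ef^{(s)}(X),\qquad\gamma_*=\frac{s!}\omega\left(\frac\eta{2s}\right)^s,\tag{A12}$$

for a random variable $X\in[1,2]$. Taking $f(x)=1/x$, we find that $\gamma\equiv\int d\mu$ satisfies:

$$\gamma\geq4^{-s}\gamma_*\geq\left(\frac\eta{8e}\right)^s.$$

Define $\tau$ by $\tau\gamma=\min((c\delta)^k,v_k)$. Then $\tau\leq\eta$ for small $c$.

Under the priors $\Pi_+$ and $\Pi_-$, the pairs $(x_j,u_j)$ are i.i.d. With probability one half the pair is $(1,0)$. Otherwise $x_j$ is drawn from $|\mu|$, and $u_j=\pm\tau\operatorname{sign}\mu(\{x_j\})$.

By (A10), $M_0$ is within $C\tau/\sqrt N$ in root mean square of $M_*\pm\tau\gamma/8$, where $M_*$ is the same under both priors. By (A11):

$$\gamma\sqrt N\geq\left(\frac{c_1}{8ec}\right)^s\frac1{\sqrt S}\geq\left(\frac{c_1}{8ec}\right)^s\frac1{\sqrt s},$$

which is as large as we wish when $c$ is small. Under each prior, $M_0$ is thus within $\tau\gamma/16$ of its center with probability at least $0.9$.

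**Distance between the mixtures.** Give firm $j$ of group I an independent Poisson number of movers, with mean $\lambda x_j$ and $\lambda=4S$. The total is at least $n$ with probability tending to one, and the movers taken in random order are i.i.d. from $P$. It therefore suffices to study this Poisson experiment.

Let $\mathcal L_{x,u}$ be the likelihood ratio of one firm's data relative to $(x,u)=(1,0)$. Under this reference distribution:

$$\mathbb E[\mathcal L_{x,u}\mathcal L_{x',u'}]=\exp\left(\lambda(xx'e^{uu'}-x-x'+1)\right).$$

The two mixture densities are at least $1/2$, and their difference is $\frac12\int(\mathcal L_{x,\tau}-\mathcal L_{x,-\tau})\,d\mu$. Their chi-square divergence therefore satisfies:

$$\chi^2\leq\iint xx'\,\mathcal K(x,x')\,d\mu(x)\,d\mu(x'),\qquad\mathcal K(x,x')=\lambda\int_{e^{-\tau^2}}^{e^{\tau^2}}e^{\lambda(txx'-x-x'+1)}dt.$$

The function $\mathcal K$ is entire. Let $r=\sqrt{s/\lambda}$, which is at least one by (A11). On $|x|,|x'|\leq3r$ we have $|\mathcal K|\leq\lambda\tau^2C^s$. Apply (A12) in each variable, and use Cauchy's estimate with radius $r$. This gives $\chi^2\leq\gamma_*^2\lambda\tau^2C^sr^{-2s}$. Hence, for an absolute constant $C$:

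$$N\chi^2\leq C^s\,n(\tau\gamma)^2\left(\frac Sk\right)^s\leq(Cc)^s,$$

where the last step uses $\tau\gamma\leq v_k$.

For small $c$, Pinsker's inequality bounds the total variation distance between the two full mixtures by $0.1$. Any estimator yields a test between the priors, by comparison with $M_*$. Under one of the priors, the estimator therefore errs by at least $\tau\gamma/16\geq R/32$ with probability at least $0.35-o(1)$. ∎

### A.5 Proof of Corollary 1

(i) If $S\geq n^{-o(1)}$, the variance bound in Theorem 2 tends to zero for each fixed $k$. Letting $k$ grow slowly gives consistency. If $S\leq n^{-\eta}$, the second term in $R_n(c\delta,S/c)$ exceeds one for all $k$ above a fixed $k_0$. Then $R_n(c\delta,S/c)\geq(c\delta)^{k_0+1}$.

(ii) At $k=\lfloor x\ln n/\ln\ln n\rfloor$, the two terms in (1) are $n^{-bx+o(1)}$ and $n^{-(1-x)/2+o(1)}$, whatever the constants multiplying $\delta$ and $S$. Both terms are monotone in $k$, and the exponents agree at $x=1/(2b+1)$.

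(iii) Let $k_0=\max(2,\lfloor\ln n/(3\ln(1/(c\delta)))\rfloor)$, so that $k_0/S\to\infty$. For $k<k_0$, the first term in $R_n(c\delta,S/c)$ is at least $\min(c^2n^{-2/5},n^{-1/3})$. For $k\geq k_0$, the second term is at least $n^{-1/2}(ck_0/S)^{1/2}$. Thus $\sqrt n\,R_n(c\delta,S/c)\to\infty$. ∎

### A.6 Proof of Corollary 2

We work on the event (A4). The bias is $O(1/n)$. Under (a), $k$ is bounded. Under (b), $k\leq CS/C_*$, because $\ln(1/\rho)$ is of the same order as $\ln(2/\delta)\leq\ln n$. Passing to subsequences, it suffices to treat two cases. In the first, $S\to\infty$ and $k/S$ is below a small constant. In the second, $k$ is bounded and $S$ is bounded away from zero.

By (A6), $F_{\{1\}}(\zeta)=zM_Z+zD\mathcal M_z[L^{-1}\Psi_Z]$. This equals $M_0+\psi(Z)$ at $\zeta=1$. By Lemma A2 and (A4), it is at most $C\Gamma(Y)/\rho$ in modulus on $|\zeta|\leq1/\rho$. Therefore:

$$\left|DF_k(P)[Z]-M_0-\psi(Z)\right|\leq C\rho^k\,\Gamma(Y).$$

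Since $kn_1/n\to1$, the terms of (A8) with $|A|=1$ sum to $\frac1n\sum_i\psi(Z_i)+o_p(n^{-1/2})$, and their variance is at least $c/n$.

In the first case, (A9) shows that the terms with $|A|\geq2$ have total variance $O(1/(nS))$. The conclusions follow from Lyapunov's theorem.

In the second case we bound cumulants. Substitute $\Delta_b=P_{\{b\}}-P$ in (A8). Up to an additive constant, $\widehat M_k$ is a linear combination of boundedly many averages, with bounded coefficients. Each is the average of a kernel over one observation from each of several folds. The kernel is bounded by a constant times $\prod_i\Gamma(Y_i)$ times an admissible function.

Expand a joint cumulant of $r$ such averages by multilinearity. A term vanishes unless its $r$ sets of observations form a connected family. In that case, order the sets so that set $l\geq2$ shares $f_l\geq1$ observations with the earlier sets.

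The term is a combination of products of expectations over subfamilies of the sets. In each expectation, use Assumption 1 (iii) to remove the $\Gamma$'s, and then integrate the sets in reverse order. By admissibility, set $l\geq2$ contributes at most $\underline w^{1-f_l}$, and the first set contributes at most one. The fraction of index choices with a given overlap pattern is at most $\prod_{l\geq2}n_1^{-f_l}$, and there are boundedly many patterns. So the $r$th cumulant is bounded by a sum of terms:

$$O\Big(\prod_{l\geq2}n_1^{-1}(n_1\underline w)^{1-f_l}\Big)=O(n^{1-r}).$$

After standardization, all cumulants of order $r\geq3$ tend to zero. This proves conditional normality, uniformly on the event (A4), and the unconditional statement follows. ∎

### A.7 Proof of Corollary 3

(i) By a union bound, $\max_j\|\varepsilon_j\|\leq C\sqrt{\ln n/T}\leq CT_*^{-1/4}$ with probability tending to one. Let $t=T_*^{-1/5}$. Every $h_j$ is within $t$ of the center of its group, so types in a group differ by at most $Ct$. Each group contains all units whose measurement is at distance less than $t/2$ from its center. It thus contains a ball of types of radius $ct$, and $\underline\pi\geq ct^d$.

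With $\delta=Ct$ we have $\delta\,\underline\pi^{\,q}\geq cn^{-1/5}$, so Assumption 4 holds. Since $\ln(2/\delta)$ is of the order of $\ln\min(T,n)$, Corollary 2 applies.

(ii) Take $\delta=T^{-1/2}(\ln n)^{-2}$. Then $\delta\geq n^{-1/5}$ and $\ln(1/\delta)\leq\frac32\ln T$. By the proof of Corollary 1 (iii), $\sqrt n\,R_n(c\delta,S/c)\to\infty$. We are thus in case (A11), with $k\leq\ln n$. It remains to attach types to the priors $\Pi_\pm$ in such a way that the measurements are uninformative.

Label the $k+1$ possible values of $(x_j,u_j)$ by $i=0,...,k$. Let $r=\lceil\ln n\rceil$, and let $g$ be the density of a sum of $r$ independent uniform variables on $[0,1]$. The Fourier transform of $g$ vanishes to order $r$ at the nonzero integers. Hence, for $0\leq l<r$, the continuous periodic function:

$$t\mapsto\sum_{y\in\mathbb Z+t}y^l\,g(y)$$

has no nonconstant Fourier component, and so it is constant. For $l=0$ it equals one.

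Give a firm with label $i$ the type $y/(r\sqrt T)$, where $y$ is drawn from $\mathbb Z+i/(k+1)$ with probabilities $g(y)$. Give the firms of group II the type $-1$. Firms with different labels have types at least $c\delta$ apart, so Assumption 3 holds. The types of group I lie in $[0,T^{-1/2}]$, so the condition on the weight of balls holds as well.

In group I, the variable $\sqrt T\xi_j$ lies in $[0,1]$, and its first $r-1$ moments do not depend on the label. Expand the density of $\sqrt Th_j$ in Hermite polynomials. This shows that the distributions of $h_j$ given any two labels are at total variation distance at most $(\sum_{l\geq r}1/l!)^{1/2}=o(1/N)$.

At a total cost of $o(1)$, the measurements can therefore be replaced by draws that are independent of the labels. The target and the distribution of the sample depend only on the labels. The lower bound of Section A.4 then applies. ∎
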